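# Golden Ratio and Arrow–Hurwicz Algorithms for Non-Bilinear Saddle Point Problems on Compact Sets: Step Size Threshold Θ(ϕ^{-1/3}) and Constant-Step Rate Θ(N^{-4/5})

Claude

*Autonomous unpublished manuscript*

## Abstract

The inexact golden ratio primal-dual algorithm alternates two proximal steps and updates the primal proximal centre by a convex combination with weight $1/\phi$. It was designed for bilinear coupling, but its steps make sense for any convex-concave function. We study it for continuous convex-concave functions on compact convex sets with cross Lipschitz constant $\Lambda$, using one constant step size $\tau$ for both variables.

There are absolute constants $c,C>0$ such that the following holds for every finite $\phi>1$. If $\tau\Lambda\le c\phi^{-1/3}$ and the errors are summable, the iterates converge and the ergodic duality gap is $O(1/N)$. If $\tau\Lambda\ge C\phi^{-1/3}$, the algorithm can cycle on a smooth problem.

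For $\phi=\infty$, which is the Arrow–Hurwicz method, the worst-case ergodic gap under the best constant step size is $\Theta(N^{-4/5})$. For smooth couplings the same results hold for the linearized algorithm, and hence for projected alternating gradient descent-ascent.

**Keywords:** Non-Bilinear Saddle Point Problem, Inexact Primal-Dual Algorithm, Golden Ratio, Arrow–Hurwicz Method, Worst-Case Rate.

## 1. Introduction

Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be nonempty compact convex sets. We consider

$$\min_{x\in X}\max_{y\in Y}L(x,y),\tag{1}$$

where $L$ is continuous, convex in $x$ and concave in $y$. Saddle points exist, and they are the zeros of the duality gap

$$\operatorname{Gap}(x,y)=\max_{y'\in Y}L(x,y')-\min_{x'\in X}L(x',y).$$

The best understood case is the bilinear one, $L(x,y)=f(x)+\langle Ax,y\rangle-g(y)$. Nonlinear constraints, robust optimization and games with nonlinear payoffs lead to general $L$.

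The method of Arrow, Hurwicz and Uzawa (1958) updates the two variables in turn, and its iterates need not converge. In 2011, Chambolle and Pock (2011) obtained convergence and an $O(1/N)$ ergodic rate for bilinear problems by adding an extrapolation. In 2021, building on Malitsky (2020), Chang and Yang (2021) replaced the extrapolation by a convex combination:

$$\begin{cases}z^{k+1}=\frac{\phi-1}{\phi}x^k+\frac1\phi z^k,\\ x^{k+1}=\operatorname{Prox}_{\tau f}(z^{k+1}-\tau A^*y^k),\\ y^{k+1}=\operatorname{Prox}_{\sigma g}(y^k+\sigma Ax^{k+1}).\end{cases}$$

This golden ratio primal-dual algorithm (GRPDA) converges if $\tau\sigma\|A\|^2<\phi$ and $1<\phi\le(1+\sqrt5)/2$. Chang and Yang (2022) relaxed the condition to $\tau\sigma\|A\|^2<\phi(2+2\phi-\phi^2)/(1+\phi)$, with $1<\phi<1+\sqrt3$. The choice $\phi=\infty$ gives back the Arrow–Hurwicz method.

In 2025, following work on inexact methods such as Rasch and Chambolle (2020), Liu, Fang and Qiu (2025) proposed an inexact GRPDA with summable absolute errors. They treat bilinear problems, but they write the subproblems in terms of $L$ alone. They also note the role of strong convexity in the non-bilinear inexact method of Hien et al. (2023). This raises two questions. Does their algorithm solve the general problem (1)? How large must the weight $1/\phi$ be for a given step size?

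Other algorithms attain $O(1/N)$ for smooth non-bilinear couplings by means of extragradient or extrapolation steps (Nemirovski, 2004; Hamedani and Aybat, 2021). Li, Liu and Chang (2026) combine extrapolation with a convex combination.

Less is known about alternation alone.

- The standard subgradient analysis gives $O(N^{-1/2})$ (Nedić and Ozdaglar, 2009).
- Alternating gradient descent-ascent attains $O(1/N)$ in unconstrained bilinear games (Bailey et al., 2020) and in matrix games (Nan et al., 2026).
- For bilinear games and sufficiently smooth mirror maps, Wibisono et al. (2022) proved $O(N^{-2/3})$ for alternating mirror descent. Katona et al. (2024) improved this to $O(N^{-4/5})$.
- For general convex-concave games, Hait et al. (2025) obtained a dimension-dependent rate $\tilde O(N^{-2/3})$ by alternating continuous exponential weights.

We answer both questions up to absolute constants. The only regularity we add to (1) is a bound $\Lambda$ on the mixed differences of $L$. The linearized algorithm also needs a smooth coupling. With a common constant step size $\tau$ and summable errors, the results are as follows.

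1. For every finite $\phi>1$, the algorithm converges, with ergodic rate $O(1/N)$, if $\tau\Lambda\le c\phi^{-1/3}$ (Theorem 3.2). It can cycle if $\tau\Lambda\ge C\phi^{-1/3}$ (Theorem 4.1).
2. For $\phi=\infty$ and $\tau\Lambda\le c$, the ergodic gap is $O(1/(\tau N)+\tau^4)$ (Theorem 3.1). This gives the dimension-free rate $N^{-4/5}$, and no constant step size does better (Theorem 4.2).

Thus the $O(1/N)$ rate of alternation in matrix games does not extend to smooth convex-concave games. To our knowledge, neither side of the $N^{-4/5}$ estimate was known for this class.

The upper bounds use convexity at smoothed copies of the iterates. These copies differ from the iterates by second differences, so the coupling contributes only a product of two second differences. The weighted sums of subgradient inequalities that we use are in the spirit of Zames and Falb (1968). The lower bounds add to a bilinear rotation a smoothed matrix game that the algorithm cannot detect. Cycles on regular polygons were used for the heavy-ball method by Goujaud et al. (2023).

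## 2. Preliminaries

The Euclidean norm is $|\cdot|$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line unless they carry a subscript.

**Assumption 2.1** The sets $X,Y$ are nonempty, compact and convex, with diameter at most $D$. The function $L:X\times Y\to\mathbb R$ is continuous and convex-concave. For some $\Lambda>0$ and all $x,x'\in X$, $y,y'\in Y$,

$$|L(x,y)-L(x',y)-L(x,y')+L(x',y')|\le\Lambda|x-x'||y-y'|.\tag{2}$$

We write $\Omega=\max L-\min L$.

In the bilinear case one can take $\Lambda=\|A\|$. Condition (2) requires no smoothness of $L(\cdot,y)$ or $L(x,\cdot)$. The next assumption is needed only for the linearized algorithm.

**Assumption 2.2** $L(x,y)=f(x)+\Phi(x,y)-g(y)$, where $f$ and $g$ are convex and continuous on $X$ and $Y$. For $y\in Y$ and $x\in X$, the functions $\Phi(\cdot,y)$ and $-\Phi(x,\cdot)$ are convex on $\mathbb R^n$ and $\mathbb R^m$ and have $\Lambda$-Lipschitz gradients.

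Sequences are indexed by $\mathbb Z$ or by $\mathbb Z+\frac12$, and $\delta u_k=u_k-u_{k-1}$. For $N$-periodic sequences, sums over time run over one period, and

$$\langle u,v\rangle_N=\sum_k\langle u_k,v_k\rangle,\qquad \|u\|^2=\langle u,u\rangle_N.$$

**Definition 2.1** Fix $q=19/20$. For a bounded sequence $u$, let

$$(\Delta u)_k=\frac{q}{(1-q)^2}(u_{k+1}-2u_k+u_{k-1}),\qquad \tilde u_k=(Ju)_k=\sum_{i\in\mathbb Z}J_iu_{k+i},\qquad J_i=\frac{1-q}{1+q}q^{|i|}.$$

Define also

$$p_{-1}=q,\qquad p_0=q^2+q-1,\qquad p_i=(1-q)^2q^i\quad(i\ge1).$$

All these weights are positive, with $\sum J_i=1$ and $\sum p_i=3q-1$.

**Lemma 2.1** On bounded sequences, $J=(I-\Delta)^{-1}$. If $u$ takes values in a compact convex set and $h$ is convex on that set, then

$$(I-\Delta)h(\tilde u)\le h(u).\tag{3}$$

Moreover, every bounded sequence $u$ satisfies

$$(1-q)^2\sum_{i\ge0}q^i((I-\Delta)u)_{k-i}=u_k-qu_{k+1},\tag{4}$$

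$$\sum_{i\ge-1}p_iu_{k-i}=(3q-1)u_k+(1-q)^2\sum_{i\ge0}q^i(\Delta u)_{k-i}.\tag{5}$$

*Proof.* The operator $I-\Delta$ annihilates $q^i$ and $q^{-i}$. Applied to $q^{|i|}$, it gives $(1+q)/(1-q)$ at $i=0$ and zero elsewhere. Hence $J$ is its inverse.

The identity $(I-\Delta)\tilde u=u$ expresses $\tilde u_k$ as a convex combination of $u_k$, $\tilde u_{k-1}$ and $\tilde u_{k+1}$. Jensen's inequality for this combination is (3).

Applied to $(1-q)^2q^i\mathbf 1_{i\ge0}$, the operator $I-\Delta$ gives $1$ at $i=0$, $-q$ at $i=-1$, and zero elsewhere. Summation by parts yields (4), and (5) is a rearrangement of (4). ∎

**Lemma 2.2** Let $0\le a<1$, and let $x,w$ be periodic sequences with $\delta x_k=w_k-aw_{k-1}$. Then

$$\sum_{i\ge-1}p_i\sum_k\langle w_k,\tilde x_{k-i}-x_k\rangle\le0.$$

*Proof.* By (5) and $\tilde x-x=\Delta\tilde x$,

$$\sum_{i\ge-1}p_i(\tilde x_{k-i}-x_k)=\sum_{i\ge0}\omega_i(\Delta Jx)_{k-i},\qquad \omega(\zeta):=\sum_{i\ge0}\omega_i\zeta^i=3q-1+\frac{(1-q)^2}{1-q\zeta}.$$

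Here $\omega_i>0$ and $\sum_i(2i-1)\omega_i=-(3q-1)+2q-(1-q)=0$.

Consider a Fourier mode on which the backward shift acts as $\zeta=e^{-\mathrm i\theta}$, with $0\le\theta<2\pi$. The symbol of $\Delta J$ is real and nonpositive, and $\hat w=\hat x(1-\zeta)/(1-a\zeta)$. By Parseval's identity it suffices to prove

$$\operatorname{Re}\big[(1-\bar\zeta)(1-a\zeta)\omega(\zeta)\big]\ge0.$$

The left side is affine in $a$. At $a=1$ it equals $|1-\zeta|^2\operatorname{Re}\omega(\zeta)$, which is nonnegative. At $a=0$ it equals

$$-2\sin\tfrac\theta2\sum_{i\ge0}\omega_i\sin\tfrac{(2i-1)\theta}2\ \ge\ -2\sin^2\tfrac\theta2\sum_{i\ge0}(2i-1)\omega_i=0.$$

We used $\sin\frac{(2i-1)\theta}{2}\le(2i-1)\sin\frac\theta2$, which holds for $i\ge1$ and is an equality for $i=0$. ∎

## 3. Algorithm and convergence properties

### 3.1. Inexact GRPDA for a general coupling

**Algorithm 1**

**Step 1.** Choose $x^0,z^0\in X$, $y^0\in Y$, $\tau>0$, $\phi\in(1,\infty]$ and tolerances $\epsilon_k,\varsigma_k\ge0$. Put $a=1/\phi\in[0,1)$. Repeat Steps 2 and 3 for $k=1,2,\dots$

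**Step 2.** Set $z^k=(1-a)x^{k-1}+az^{k-1}$ and compute

$$x^k\approx\operatorname*{argmin}_{x\in X}\Big\{L(x,y^{k-1})+\frac1{2\tau}|x-z^k|^2\Big\}.$$

**Step 3.** Compute

$$y^k\approx\operatorname*{argmin}_{y\in Y}\Big\{-L(x^k,y)+\frac1{2\tau}|y-y^{k-1}|^2\Big\}.$$

The sign $\approx$ means that the objective, including the indicator of the constraint set, has a subgradient at the computed point of norm at most $\epsilon_k$ in Step 2 and at most $\varsigma_k$ in Step 3.

We call this the *proximal version*. The *linearized version* replaces $\Phi(\cdot,y^{k-1})$ by its linearization at $x^{k-1}$ in Step 2, and $\Phi(x^k,\cdot)$ by its linearization at $y^{k-1}$ in Step 3. With $\phi=\infty$, $f=g=0$ and no errors, it is projected alternating gradient descent-ascent:

$$x^k=\Pi_X\big(x^{k-1}-\tau\nabla_x\Phi(x^{k-1},y^{k-1})\big),\qquad y^k=\Pi_Y\big(y^{k-1}+\tau\nabla_y\Phi(x^k,y^{k-1})\big).$$

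Liu et al. (2025) allow matrix norms and a dual step $\beta\tau$. A linear change of variables reduces these to the form above, with $\Lambda$ and $D$ measured in the new variables. Their stopping test implies ours, up to constant factors in the tolerances.

### 3.2. Convergence properties

Throughout this subsection Assumption 2.1 holds, together with Assumption 2.2 for the linearized version. Put

$$X^N=\frac1N\sum_{k=1}^Nx^k,\qquad Y^N=\frac1N\sum_{k=1}^Ny^k,\qquad \Gamma_N=\frac{D^2}{(1-a)\tau}+\Omega+D\sum_{k=1}^N(\epsilon_k+\varsigma_k).$$

In the lemmas and proofs we multiply $L$ by $\tau$. The step size then becomes $1$, and $\Lambda$ becomes $\ell=\tau\Lambda$. The gap, $\Omega$, the tolerances and $\Gamma_N$ are all multiplied by $\tau$.

In the proximal version, set $b_1^k=b_2^k=0$. In the linearized version, set

$$\begin{aligned}b_1^k&=\Phi(x^k,y^{k-1})-\Phi(x^{k-1},y^{k-1})-\langle\nabla_x\Phi(x^{k-1},y^{k-1}),x^k-x^{k-1}\rangle,\\ b_2^k&=\Phi(x^k,y^{k-1})-\Phi(x^k,y^k)+\langle\nabla_y\Phi(x^k,y^{k-1}),y^k-y^{k-1}\rangle.\end{aligned}$$

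Then $0\le b_1^k\le\frac\ell2|x^k-x^{k-1}|^2$ and $0\le b_2^k\le\frac\ell2|y^k-y^{k-1}|^2$. The stopping tests and convexity give, for all $x\in X$ and $y\in Y$,

$$L(x^k,y^{k-1})-L(x,y^{k-1})\le\langle x^k-z^k,x-x^k\rangle+b_1^k+D\epsilon_k,\tag{6}$$

$$L(x^k,y)-L(x^k,y^k)\le\langle y^k-y^{k-1},y-y^k\rangle+b_2^k+D\varsigma_k.\tag{7}$$

The update of $z$ gives the identity

$$\langle x^k-z^k,x-x^k\rangle=\frac{|z^k-x|^2-|z^{k+1}-x|^2}{2(1-a)}-\frac{1+a}2|x^k-z^k|^2.\tag{8}$$

Its case $a=0$ applies to the inner product in (7).

To avoid boundary terms, we close the first $N$ iterates into a cycle. Subscripts refer to this cycle. Put $x_k=x^k$ and $y_{k+1/2}=y^k$ for $1\le k\le N$, and extend both sequences $N$-periodically. From now on $k\in\mathbb Z$ and $j\in\mathbb Z+\frac12$. Define

$$z_k=(1-a)\sum_{i\ge0}a^ix_{k-1-i}\in X,\qquad w=x-z,\qquad \xi=\delta x,\qquad\eta=\delta y.$$

Then $\xi_k=w_k-aw_{k-1}$, so $\|\xi\|\le2\|w\|$ and $\|\delta\xi\|\le2\|\delta w\|$. Let $b_k$ and $b_{k+1/2}$ be the expressions $b_1^k$ and $b_2^k$ evaluated on the cycle.

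**Lemma 3.1** There are periodic numbers $e_k,e_j\ge0$ with $E:=\sum_ke_k+\sum_je_j\le2\Gamma_N$ such that, on $X$ and $Y$ respectively,

$$\begin{aligned}P_k(x)&:=L(x,y_{k-1/2})-L(x_k,y_{k-1/2})+\langle w_k,x-x_k\rangle+b_k+e_k\ge0,\\ Q_j(y)&:=L(x_{j-1/2},y_j)-L(x_{j-1/2},y)+\langle\eta_j,y-y_j\rangle+b_j+e_j\ge0.\end{aligned}$$

*Proof.* For $1\le k\le N$, the sequences $z_k$ and $z^k$ obey the same recursion, so $|z_k-z^k|\le a^{k-1}D$. For $2\le k\le N$, use (6) and (7) with $e_k=D\epsilon_k+a^{k-1}D^2$ and $e_{k+1/2}=D\varsigma_k$. The two remaining inequalities hold trivially with $e_1=e_{3/2}=\Omega+D^2$. ∎

Set

$$B=\sum_kb_k+\sum_jb_j,\qquad H=\|\delta w\|^2+\|\delta\eta\|^2,\qquad \mu=\sum_k\big[L(x_{k-1},y_{k-1/2})-L(x_k,y_{k-1/2})\big].$$

Thus $\mu$ is the total decrease of $L$ in the primal steps. On a cycle, it is also the total increase in the dual steps. The following lemma is the main estimate.

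**Lemma 3.2** We have

$$B+|\mu-\langle w,\xi\rangle_N|+\big|\mu-\|\eta\|^2\big|\le C(E+\ell H).$$

*Proof.* **Step 1: sums along diagonals.** For $t\in\mathbb Z+\frac12$, define the periodic functions

$$\begin{aligned}m(t)&=\sum_kL(x_k,y_{k-t}),&m_1(t)&=\sum_kL(\tilde x_k,y_{k-t}),\\ m_2(t)&=\sum_kL(x_k,\tilde y_{k-t}),&m_{12}(t)&=\sum_kL(\tilde x_k,\tilde y_{k-t}).\end{aligned}$$

By periodicity, a shift of either argument of $L$ amounts to a shift of $t$. Therefore (3) gives

$$\sigma_1:=m-(I-\Delta)m_1\ge0,\qquad \sigma_2:=(I-\Delta)m_2-m\ge0,\qquad m_1\le(I-\Delta)m_{12}\le m_2.\tag{9}$$

Put $R_1=m-m_1$, $R_2=m_2-m$ and $R=R_1+R_2$. Then

$$Jm-m_1=J\sigma_1\ge0,\qquad m_2-Jm=J\sigma_2\ge0,\qquad R=J\sigma_1+J\sigma_2.\tag{10}$$

Since $\tilde x-x=J\Delta x$, we have $\|\tilde x-x\|\le C\|\delta\xi\|$, and likewise $\|\tilde y-y\|\le C\|\delta\eta\|$. By (2) and the Cauchy–Schwarz inequality,

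$$m_{12}=m_1+R_2+r,\qquad |r(t)|\le\kappa:=\ell\|\tilde x-x\|\|\tilde y-y\|\le C\ell H.\tag{11}$$

**Step 2: a weighted sum of the inequalities $P_k\ge0$.** Let

$$F=\sum_{i\ge-1}p_i\big[m(\tfrac12)-m_1(\tfrac12-i)\big].$$

By the definition of $P_k$ and Lemma 2.2,

$$\sum_{i\ge-1}p_i\sum_kP_k(\tilde x_{k-i})+F\le(3q-1)\sum_k(b_k+e_k).\tag{12}$$

We bound $F$ from below. By (5) and $\Delta m_1=\sigma_1-R_1$,

$$F=(q^2+q)R_1(\tfrac12)-(1-q)^2\sigma_1(\tfrac12)-(1-q)^2\sum_{i\ge1}q^i\Delta m_1(\tfrac12-i).$$

By (11), the inequality $m_1\le(I-\Delta)m_{12}$ in (9) reads $\Delta m_1\le(I-\Delta)(R_2+r)$. Hence (4) yields

$$(1-q)^2\sum_{i\ge1}q^i\Delta m_1(\tfrac12-i)\le qR_2(-\tfrac12)-q^2R_2(\tfrac12)+2\kappa.$$

Also $R\ge J_0\sigma_1$ by (10), so $(1-q)^2\sigma_1\le(1-q^2)R$. It follows that

$$F\ge(2q^2-1)R(\tfrac12)+q\big[R_1(\tfrac12)-R_2(-\tfrac12)\big]-2\kappa.\tag{13}$$

**Step 3: cancellation.** Repeat Step 2 with the players exchanged, with $-L$ in place of $L$, and with $a=0$ in Lemma 2.2. This replaces $P_k$ by $Q_j$, $R_1(t)$ by $R_2(-t)$, and $R_2(t)$ by $R_1(-t)$. In particular, the bracket in (13) changes sign.

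Add the two results and write $T=R(\frac12)+R(-\frac12)\ge0$. Since $2q^2-1>\frac34$ and $3q-1<2$, we obtain

$$p_0\Big[\sum_kP_k(\tilde x_k)+\sum_jQ_j(\tilde y_j)\Big]+\frac34T\le2(B+E)+4\kappa.\tag{14}$$

**Step 4: the linearization errors.** We claim that

$$B\le\tfrac14T+C\ell H.\tag{15}$$

In the proximal version $B=0$, and there is nothing to prove. In the linearized version, let $h_k$ be $\Phi(\cdot,y_{k-1/2})$ minus its linearization at $x_{k-1}$. This function is convex and nonnegative, has an $\ell$-Lipschitz gradient, and satisfies $h_k(x_{k-1})=0$ and $h_k(x_k)=b_k$.

Nonnegativity and smoothness give $|\nabla h_k|^2\le2\ell h_k$, and hence $h_k(u+v)\le2h_k(u)+\ell|v|^2$. For $i\ge1$, convexity now gives

$$ib_k\le h_k(x_{k-1}+i\xi_k)\le2h_k(x_{k-1+i})+\ell|x_{k-1+i}-x_{k-1}-i\xi_k|^2.$$

The last term sums over $k$ to at most $\ell i^4\|\delta\xi\|^2$. Moreover, $\sum_kh_k(\tilde x_{k-1})\le\frac\ell2\|\tilde x-x\|^2$.

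Since $f$ is convex, the Jensen gap of $L(\cdot,y_{k-1/2})$ is at least that of $h_k$. By (10),

$$R(-\tfrac12)\ge\sum_k\Big[\sum_{i\in\mathbb Z}J_ih_k(x_{k-1+i})-h_k(\tilde x_{k-1})\Big]\ge\frac{q}{2(1-q^2)}\sum_kb_k-C\ell H.$$

Here we used $\sum_{i\ge1}iJ_i=q/(1-q^2)$. The coefficient $q/(2(1-q^2))$ exceeds $4$. Symmetrically, $R(\frac12)\ge4\sum_jb_j-C\ell H$. This proves (15).

**Step 5: conclusion.** By (14) and (15), each of $T$, $B$, $\sum_kP_k(\tilde x_k)$ and $\sum_jQ_j(\tilde y_j)$ is at most $C(E+\ell H)$. Since $P_k\ge0$,

$$0\le J_{-1}\sum_kP_k(x_{k-1})\le\sum_k\sum_{i\in\mathbb Z}J_iP_k(x_{k+i})=\sum_kP_k(\tilde x_k)+(Jm-m_1)(\tfrac12)\le C(E+\ell H).$$

The same bound holds for $\sum_jQ_j(y_{j-1})$. The lemma now follows from

$$\sum_kP_k(x_{k-1})=\mu-\langle w,\xi\rangle_N+\sum_k(b_k+e_k),\qquad \sum_jQ_j(y_{j-1})=\mu-\|\eta\|^2+\sum_j(b_j+e_j).\qquad∎$$

Define the regret

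$$\mathcal R(x,y)=\sum_kL(x_k,y)-\sum_jL(x,y_j).$$

It is nonnegative at a saddle point, and $N\operatorname{Gap}(X^N,Y^N)\le\max\mathcal R$. Summing $P_k(x)\ge0$ and $Q_j(y)\ge0$, and using (8) on the cycle, gives

$$\mathcal R(x,y)\le\mu-\frac{1+a}2\|w\|^2-\frac12\|\eta\|^2+B+E.\tag{16}$$

**Lemma 3.3** There are absolute constants $c_1\in(0,1]$ and $C_1$ such that, if $\ell\le c_1$, then

$$H\le C(\ell^2\|w\|^2+E),\qquad \max\mathcal R\le\Big(C_1\ell^3-\frac a2\Big)\|w\|^2+CE.$$

*Proof.* Let $m''=m(\frac32)-2m(\frac12)+m(-\frac12)$. Summing $P_k(x_{k+1})+P_k(x_{k-1})\ge0$ gives

$$m''\ge\sum_k\langle w_k,\xi_k-\xi_{k+1}\rangle-2\sum_k(b_k+e_k)=\frac{1+a}2\|\delta w\|^2-2\sum_k(b_k+e_k).$$

Let $\bar y_j=(y_{j-1}+y_{j+1})/2$. Using concavity, then (2), then $Q_j(\bar y_j)\ge0$, we get

$$\begin{aligned}m''&\le2\sum_j\big[L(x_{j+1/2},\bar y_j)-L(x_{j+1/2},y_j)\big]\\&\le2\sum_j\big[L(x_{j-1/2},\bar y_j)-L(x_{j-1/2},y_j)\big]+\ell\|\xi\|\|\delta\eta\|\\&\le-\tfrac12\|\delta\eta\|^2+2\sum_j(b_j+e_j)+\ell\|\xi\|\|\delta\eta\|.\end{aligned}$$

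Thus $H/2\le2\ell\|w\|\sqrt H+2(B+E)$, and so $H\le16\ell^2\|w\|^2+8(B+E)$. Lemma 3.2 gives $B\le C(E+\ell H)$. For small $c_1$, the first claim follows.

Next, bound $\mu$ in (16) by $\frac12(\langle w,\xi\rangle_N+\|\eta\|^2)+C(E+\ell H)$. Since

$$\langle w,\xi\rangle_N=(1-a)\|w\|^2+\frac a2\|\delta w\|^2,\tag{17}$$

we obtain $\mathcal R\le-a\|w\|^2+aH/4+C(E+\ell H)$. Insert the first claim, decreasing $c_1$ if necessary. ∎

Fix an absolute constant $c_0\in(0,c_1]$ with $C_1c_0^3\le\frac14$. We decrease it once more in the next proof.

**Theorem 3.1** Let Assumption 2.1 hold, together with Assumption 2.2 for the linearized version. If $\phi\in(1,\infty]$ and $\tau\Lambda\le c_0$, then for every $N\ge1$,

$$\operatorname{Gap}(X^N,Y^N)\le C\Big(\frac{\Gamma_N}N+\Lambda D^2(\tau\Lambda)^4\Big).$$

In particular, for $\phi=\infty$ and $\tau=c_0N^{-1/5}/\Lambda$,

$$\operatorname{Gap}(X^N,Y^N)\le C\Big(\frac{\Lambda D^2}{N^{4/5}}+\frac{\Omega+D\sum_{k=1}^N(\epsilon_k+\varsigma_k)}N\Big).$$

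*Proof.* If $a\ge\frac12$, Lemma 3.3 gives $\max\mathcal R\le CE$, which suffices.

Let $a<\frac12$. If every $y_{k-1/2}$ in the definition of $\mu$ is replaced by one fixed point of $Y$, the sum telescopes to zero. Hence (2) gives

$$\mu\le\ell D\sum_k|\xi_k|\le2\ell D\sqrt N\|w\|.$$

By (17) and Lemmas 3.2 and 3.3,

$$\tfrac12\|w\|^2\le2\ell D\sqrt N\|w\|+C(E+\ell^3\|w\|^2).$$

For small $c_0$, this gives $\|w\|^2\le C(N\ell^2D^2+E)$. Lemma 3.3 then yields $\max\mathcal R\le C(N\ell^5D^2+E)$. Divide by $N$, use $E\le2\Gamma_N$, and undo the scaling. ∎

**Theorem 3.2** Let Assumption 2.1 hold, together with Assumption 2.2 for the linearized version. Let $1<\phi<\infty$, and suppose that one of the following holds:

(i) $\tau\Lambda\le c_0\phi^{-1/3}$;

(ii) the proximal version is used, $\phi\le2$, and $(\tau\Lambda)^2<3\phi/(1+\phi)$.

Then $\operatorname{Gap}(X^N,Y^N)\le C\Gamma_N/N$. If $\sum_k(\epsilon_k+\varsigma_k)<\infty$, this bound is $O(1/N)$, and $(x^k,y^k)$ converges to a saddle point.

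*Proof.* In case (i), $C_1\ell^3\le a/4$, so Lemma 3.3 gives

$$\max\mathcal R+\frac a4\|w\|^2\le CE.$$

Lemmas 3.2 and 3.3 also give $\|\eta\|^2\le C(\|w\|^2+E)$.

In case (ii), $B=0$. From (2) and $P_k(x_{k+1})\ge0$ we get

$$\mu\le\sum_k\langle w_k,\xi_{k+1}\rangle+\ell\|\xi\|\|\eta\|+E.$$

Expanding $\xi_{k+1}=w_{k+1}-aw_k$ and using $a\ge\frac12$ gives

$$(1+a)\|w\|^2-2\sum_k\langle w_k,\xi_{k+1}\rangle-\frac3{1+a}\|\xi\|^2=\frac{2a-1}{1+a}\sum_k|w_k+w_{k+1}|^2\ge0.$$

So (16) implies

$$2\max\mathcal R+\frac3{1+a}\|\xi\|^2-2\ell\|\xi\|\|\eta\|+\|\eta\|^2\le4E.$$

The quadratic form on the left is positive definite because $\ell^2<3/(1+a)$. The gap bound follows in both cases.

Now let the errors be summable. Since $\max\mathcal R\ge0$, the norms $\|\xi\|$ and $\|\eta\|$ are bounded uniformly in $N$. Hence $x^k-x^{k-1}$ and $y^k-y^{k-1}$ are square summable. So is $x^k-z^k$, because

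$$x^k-z^k=a(x^{k-1}-z^{k-1})+x^k-x^{k-1}.$$

It also follows that $b_1^k$ and $b_2^k$ are summable. Passing to the limit in (6) and (7) shows that every cluster point is a saddle point. Fix one, $(\bar x,\bar y)$.

As in Chang and Yang (2021), add three inequalities: (6) at index $k+1$ with $x=\bar x$, (6) at index $k$ with $x=x^{k+1}$, and (7) with $y=\bar y$. The left side is $L(x^k,\bar y)-L(\bar x,y^k)\ge0$ plus a mixed difference, which is at most $\ell|x^{k+1}-x^k||y^k-y^{k-1}|$ in absolute value. By (8), the quantity

$$V_k=\frac{|z^{k+1}-\bar x|^2}{1-a}+|y^{k-1}-\bar y|^2$$

therefore satisfies $V_{k+1}\le V_k+s_k$, with $s_k\ge0$ and $\sum s_k<\infty$. Thus $V_k$ converges. It tends to zero along a subsequence, so its limit is zero. ∎

For $1<\phi\le2$, the bound in (ii) exceeds that of Chang and Yang (2022), since $2+2\phi-\phi^2=3-(\phi-1)^2$. Their theorem is for bilinear coupling but does not require compact domains.

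## 4. Worst-case examples

In place of numerical experiments, we give examples showing that the exponents in Section 3 are exact.

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, write $\mathbb C$ for the plane $\mathbb C\times\{0\}$, and let $\mathbf e=(0,1)$ be its unit normal. Fix an integer $d\ge4$, a radius $\rho\in[1,\sqrt2]$ and $\nu\in\{\frac12,-\frac12\}$. Put

$$\theta=\frac{2\pi}d,\qquad x_k=e^{\mathrm ik\theta},\qquad y_j=\rho e^{\mathrm ij\theta},\qquad K=\frac{10^4}{(1-\cos\theta)^2},$$

where $k\in\mathbb Z$ and $j\in\mathbb Z+\frac12$ are taken modulo $d$.

**Lemma 4.1** For each $\gamma\in\mathbb C$ with $|\gamma|\le\frac1{10}$, there is a convex-concave function $\Psi$ on $\mathbb R^3\times\mathbb R^3$, with $K$-Lipschitz gradient, such that

$$\nabla_x\Psi(x_{j+\nu},y_j)=\gamma x_{j+\nu},\qquad\nabla_y\Psi(x_k,y_{k+\nu})=0\qquad\text{for all }j,k,$$

and $\Psi(x,\mathbf e)\ge\frac14$ and $\Psi(\mathbf e,y)\le-\frac14$ for all $x,y\in\mathbb C$.

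*Proof.* Let $M$ be a matrix with rows indexed by the $k$'s and an extra symbol $*$, and columns indexed by the $j$'s and $*$. Its nonzero entries are

$$M_{j+\nu,j}=-1,\qquad M_{k,k+\nu}=1,\qquad M_{*,j}=-\tfrac12,\qquad M_{k,*}=\tfrac12.$$

Let $U$ and $V$ be the matrices with columns $U_k=(1-\gamma/K)x_k$, $V_j=y_j$ and $U_*=V_*=\mathbf e$. With $u,v$ ranging over probability vectors, define

$$\Psi(x,y)=\min_u\max_v\Big\{u^\top Mv+\frac K2|x-Uu|^2-\frac K2|y-Vv|^2\Big\}.\tag{18}$$

This is a Moreau envelope of a saddle function (Attouch and Wets, 1983). We verify the properties that we need.

*Smoothness.* The minimum and maximum in (18) commute. Partial minimization and pointwise maximization preserve convexity, so $\Psi$ is convex in $x$. Symmetrically, it is concave in $y$.

Let $(u,v)$ and $(u',v')$ be saddle points of (18) at $(x,y)$ and $(x',y')$. Put $r=x-Uu$ and $s=y-Vv$, and define $r',s'$ likewise. When the optimality conditions are added, the terms containing $M$ cancel, leaving

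$$\langle r-r',U(u-u')\rangle+\langle s-s',V(v-v')\rangle\ge0.$$

Hence $(x,y)\mapsto(r,s)$ is single-valued and nonexpansive.

Freezing $u$ in (18) gives a quadratic that touches the convex function $\Psi(\cdot,y)$ from above at $x$. Thus $\nabla_x\Psi=Kr$, and similarly $\nabla_y\Psi=-Ks$. So $\nabla\Psi$ is $K$-Lipschitz.

*Gradients on the orbit.* The points $U_k$ form a regular polygon whose radius lies between $\frac12$ and $\frac32$. Projection onto the direction of $U_k$ gives $|U_k-Uu|\ge\frac12(1-\cos\theta)(1-u_k)$. The same holds for $V$. Consequently,

$$|U_k-Uu|\le3/\sqrt K\ \Rightarrow\ u_k\ge0.94,\qquad |V_j-Vv|\le3/\sqrt K\ \Rightarrow\ v_j\ge0.94.\tag{19}$$

First take $(x,y)=(x_k,y_j)$ with $k=j+\nu$. Let $u$ be the pure strategy $k$, and let $v$ maximize (18) for this $u$. Comparison with the pure strategy $j$ gives $|V_j-Vv|\le2/\sqrt K$, so $v_j\ge0.94$.

The entry $M_{kj}$ is at least $\frac12$ below every other entry in its column. Thus, for each row $i\ne k$, including $i=*$,

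$$(Mv)_i-(Mv)_k\ge\tfrac12(0.94)-2(0.06)=0.35.$$

The derivative of the objective in the direction of row $i$ is therefore at least $0.35-|\gamma||U_i-U_k|>0$. So $(u,v)$ is a saddle point, and $\nabla_x\Psi=K(x_k-U_k)=\gamma x_k$.

Next take $(x,y)=(x_k,y_j)$ with $j=k+\nu$. Let $v$ be the pure strategy $j$, and let $u$ minimize (18) for this $v$. Comparison with the pure strategy $k$ gives

$$|U_k-Uu|\le2/\sqrt K+2|\gamma|/K\le3/\sqrt K.$$

By (19), entry $j$ of $u^\top M$ exceeds all other entries by at least $0.35$. Since also $y=Vv$, the pair $(u,v)$ is a saddle point, and $\nabla_y\Psi=0$.

*Values off the plane.* For $x\in\mathbb C$, choose the pure strategy $*$ for $v$. This gives

$$\Psi(x,\mathbf e)\ge\min_{u_*\in[0,1]}\Big\{\frac{1-u_*}2+\frac K2u_*^2\Big\}\ge\frac14.$$

The other inequality is symmetric. ∎

In the next two theorems, $X=Y$ is the ball of radius $2$ centred at the origin of $\mathbb R^3$, and $f=g=0$. We call $\Phi$ *admissible* if it is convex-concave on $\mathbb R^3\times\mathbb R^3$, has a $\Lambda$-Lipschitz gradient, and satisfies $\Omega\le C\Lambda$ on $X\times Y$. An admissible $L=\Phi$ satisfies Assumptions 2.1 and 2.2.

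**Theorem 4.1** There is an absolute constant $C_0$ with the following property. Let $\phi\in(1,\infty]$ and $\tau,\Lambda>0$ satisfy $\tau\Lambda\ge C_0\phi^{-1/3}$; this is no restriction if $\phi=\infty$. For either version of Algorithm 1, there are an admissible function and a starting point such that the exact iterates are periodic and

$$\operatorname{Gap}(x,y)\ge c\Lambda\min\{\tau\Lambda,1\}^4$$

whenever $x$ and $y$ are convex combinations of the primal and dual iterates, respectively.

*Proof.* Scale so that $\tau=1$ and $\Lambda=\ell$. Take $\nu=\frac12$ for the proximal version and $\nu=-\frac12$ for the linearized version. Put

$$d=\max\{4,\lceil20/\ell\rceil\},\qquad \lambda=\frac\ell{2K},\qquad \rho^2=\begin{cases}1/(1-a),&a\le\frac12,\\1,&a>\frac12.\end{cases}$$

Up to absolute constants, $\theta$ equals $\min\{\ell,1\}$ and $\lambda$ equals $\ell\min\{\ell,1\}^4$.

Define $z,w,\xi,\eta$ from the two polygons as in Section 3.2. With $s=2\sin(\theta/2)$,

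$$\xi_k=\frac{\mathrm is}{\rho}\,y_{k-1/2},\qquad\eta_{k+1/2}=\mathrm i\rho s\,x_k,\qquad w_k=\frac{\xi_k}{1-ae^{-\mathrm i\theta}}.$$

There is a single $\gamma\in\mathbb C$ such that $\lambda\gamma x_{k-1/2+\nu}=\rho^2\xi_k-w_k$ for all $k$. We check that it is small.

- If $a\le\frac12$, then $|\rho^2\xi_k-w_k|\le4a\theta^2$. Hence $|\gamma|\le Ca/(\ell\min\{\ell,1\}^2)$.
- If $a>\frac12$, then $\ell\ge C_0/2$, so $d=4$ for large $C_0$. Since $|\xi_k-w_k|\le4$, we get $|\gamma|\le C/\ell$.

In both cases, the hypothesis $\ell\ge C_0a^{1/3}$ gives $|\gamma|\le\frac1{10}$ when $C_0$ is large.

Take $\Psi$ from Lemma 4.1, and let $x_{\mathbb C},y_{\mathbb C}$ denote planar components. Define

$$\Phi(x,y)=\rho s\,\langle\mathrm ix_{\mathbb C},y_{\mathbb C}\rangle+\lambda\Psi(x,y),$$

with the real inner product on $\mathbb C$. This function is convex-concave, and its gradient has Lipschitz constant at most $\rho s+\lambda K\le\ell$. By construction,

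$$\nabla_x\Phi(x_{k-1/2+\nu},y_{k-1/2})=-w_k,\qquad\nabla_y\Phi(x_k,y_{k+\nu})=\eta_{k+1/2}.\tag{20}$$

Both gradients have norm at most $C\ell$. By the Lipschitz bound, $|\nabla\Phi|\le C\ell$ on $X\times Y$, so $\Phi$ is admissible.

The polygons lie in the interiors of $X$ and $Y$, and (20) gives exactly the optimality conditions of Steps 2 and 3. Starting from $(x^0,z^0,y^0)=(x_0,z_0,y_{1/2})$, the algorithm therefore follows the polygons forever.

Finally, all $x\in X\cap\mathbb C$ and $y\in Y\cap\mathbb C$ satisfy

$$\operatorname{Gap}(x,y)\ge\Phi(x,\mathbf e)-\Phi(\mathbf e,y)\ge\lambda/2.$$

Undoing the scaling completes the proof. ∎

In the proximal version, the start $x^0=z^0=z_1$ produces the same iterates for $k\ge1$. So the example also applies to the initialization of Liu et al. (2025).

**Theorem 4.2** Let $\phi=\infty$. For either version of Algorithm 1, every $N\ge1$ and all $\tau,\Lambda>0$, there are an admissible function and a starting point such that the exact iterates satisfy

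$$\operatorname{Gap}(x,y)\ge c\Lambda N^{-4/5}$$

for all $x\in\operatorname{conv}\{x^1,\dots,x^N\}$ and $y\in\operatorname{conv}\{y^1,\dots,y^N\}$.

*Proof.* If $\tau\Lambda\ge N^{-1/5}$, apply Theorem 4.1.

Otherwise, let $h=\Lambda N^{-4/5}$ and $\Phi(x,y)=h\langle\mathbf e,x\rangle$, and start at the origin. Since $N\tau h<1$, we have $x^k=-k\tau h\,\mathbf e$ and $\langle\mathbf e,x^k\rangle\ge-1$ for $k\le N$. The minimum of $\Phi$ on $X$ is $-2h$, so the gap is at least $h$. ∎

## 5. Conclusion

For convex-concave problems on compact sets with cross Lipschitz constant $\Lambda$, the inexact GRPDA with summable errors needs neither bilinearity nor strong convexity. For every finite $\phi>1$, its largest safe step size has order $\Lambda^{-1}\phi^{-1/3}$. Without the convex combination, no fixed step size drives the ergodic gap to zero on all problems, and the best constant step for a given horizon gives exactly the order $N^{-4/5}$. For smooth couplings, these conclusions also hold for the linearized version, including projected alternating gradient descent-ascent.

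The absolute constants have not been optimized. Unbounded domains and step sizes that vary with the iteration are not covered.
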